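\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Convergence of singular value thresholding with the fraction function penalty via an analytic parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fraction function is a non-convex substitute for the rank in affine matrix rank minimization. Cui, Peng, Li, Zhang and Yu stated that iterative singular value thresholding for this penalty converges to a stationary point, and that the optimal solution is zero when the regularization parameter is large. We give short proofs of both results, with the corrections that their printed statements require. When the singular values are written as squares, the objective function becomes real analytic. The classical gradient inequality of \L ojasiewicz then shows that the whole sequence converges unless it tends to infinity, with no use of subdifferentials or semi-algebraic geometry. The result on the regularization parameter follows, with a smaller constant, from a single comparison with the zero matrix. Explicit examples show that each correction is necessary. In particular, the iterates can tend to infinity in a $2\times2$ matrix completion problem.
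\end{abstract}

\section{Introduction}

Low-rank matrices have to be recovered from linear measurements in recommender systems, control and many other fields [1,2]. Given a linear map $\A:\R^{m\times n}\to\R^d$, where $m\le n$, and a vector $b\in\R^d$, the affine matrix rank minimization problem is
\[
(\mathrm{ARMP})\qquad \min_{X\in\R^{m\times n}}\ \rank(X)\quad\text{s.t.}\quad \A(X)=b .
\]
It is NP-hard. The usual convex relaxation replaces the rank by the nuclear norm $\|X\|_*=\sum_i\sigma_i(X)$, where $\sigma_1(X)\ge\dots\ge\sigma_m(X)$ are the singular values. Non-convex penalties follow the rank more closely. Building on the vector case [3], Cui, Peng, Li, Zhang and Yu [4] studied the regularized problem
\begin{equation}\label{prob}
(\mathrm{RTrARMP})\qquad \min_{X\in\R^{m\times n}}\ C_\lambda(X):=\|\A(X)-b\|_2^2+\lambda P(X),
\end{equation}
where $\lambda>0$, $a>0$ and
\[
P(X)=\sum_{i=1}^m\rho_a(\sigma_i(X)),\qquad \rho_a(t)=\frac{a|t|}{1+a|t|}.
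\]
Up to scaling, $P$ is the transformed Schatten-1 penalty of Zhang, Yin and Xin [5].

The convergence theorem of [4] (Theorem 7 there) concerns an iterative singular value thresholding algorithm (ISVTA) for \eqref{prob}. It asserts that the objective values decrease, that the steps tend to zero, and that the iterates converge to a stationary point. The argument in [4] for the last assertion deals only with limit points, and as printed the assertion is false, for two reasons. The iterates may tend to infinity. Also, where the thresholding function jumps, both of its values must be admitted in the fixed point equation. We prove the theorem with these two amendments and no additional hypothesis.

The amended statement can also be obtained from the general theory of Attouch, Bolte and Svaiter [6]; see also [7], and [8] for matrix completion. This is the shortest earlier route to whole-sequence convergence that we know. It needs the limiting subdifferential, a check that $P$ is semi-algebraic, and the nonsmooth Kurdyka--\L ojasiewicz inequality [9]. We replace these three ingredients by the substitution
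\[
X=U\Diag(w_1^2,\dots,w_m^2)V^T
\]
and the classical inequality for analytic functions [10]. The gradient is estimated in the variables $(U,V,w)$, while distances are measured in $X$. Thus the singular vectors need not converge, and repeated or vanishing singular values need no attention.

Several parts of this argument have precedents. Schneider and Uschmajew [11, Proposition 2.2] pull the classical inequality back along an analytic parametrization, for a smooth cost function under a rank constraint. Singular value coordinates are used in [12], with a penalty that stays nonsmooth, and squaring variables is a familiar smoothing device [13]. The surrogate function is that of [14], and the concavity estimate that ends the proof is standard [6,15].

The other main result of [4] (Theorem 6 there) says that the optimal solution vanishes for large $\lambda$. Its proof uses first and second order optimality conditions and a linear independence lemma. Ours uses only the inequality $C_\lambda(X)\le C_\lambda(0)$ and the subadditivity of $\rho_a$, which is noted in [3]. Comparison with zero under a subadditive penalty also underlies the null consistency condition of Zhang and Zhang [16].

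Section 2 solves the scalar problem. Section 3 describes ISVTA and treats large $\lambda$. Section 4 proves the convergence theorem, Section 5 contains the counterexamples, and Section 6 concludes. The only results quoted without proof are the inequalities of von Neumann and \L ojasiewicz.

\section{Thresholding function for the scalar problem}

In this section we verify the known formula [3,5] by which ISVTA is defined. The convergence proof uses only the fact that this formula gives a minimizer. For $\nu>0$ and $\gamma\ge0$, let $S_\nu(\gamma)$ be the set of minimizers of
\[
f_\gamma(s)=(s-\gamma)^2+\nu\rho_a(s),\qquad s\ge0 .
\]
Put
\[
s_0=\max\Big\{0,\sqrt\nu-\frac1a\Big\},\qquad
t^*=\begin{cases}\nu a/2,&\text{if }\nu a^2\le1,\\ \sqrt\nu-1/(2a),&\text{if }\nu a^2>1.\end{cases}
\]

\begin{lemma}\label{scalar}
The set $S_\nu(\gamma)$ equals $\{0\}$ for $\gamma<t^*$, $\{0,s_0\}$ for $\gamma=t^*$, and $\{g_\nu(\gamma)\}$ for $\gamma>t^*$, where
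\[
1+ag_\nu(\gamma)=\frac{1+a\gamma}{3}\Big(1+2\cos\frac{\pi-\phi}{3}\Big),\qquad
\phi=\arccos\Big(\frac{27\nu a^2}{4(1+a\gamma)^3}-1\Big).
\]
\end{lemma}

\begin{proof}
We have $f_\gamma(s)-f_\gamma(0)=s(\psi(s)-2\gamma)$ with $\psi(s)=s+\nu a/(1+as)$. On $[0,\infty)$ the strictly convex function $\psi$ has minimum $2t^*$, attained at $s_0$. This settles the case $\gamma\le t^*$, and shows that the minimizers are positive when $\gamma>t^*$.

In that case put $z=1+as$ and $L=1+a\gamma$. The derivative $f_\gamma'(s)$ has the sign of $z^3-Lz^2+\nu a^2/2$. This cubic is positive at $0$ and vanishes at the value of $z$ given by a minimizer, so it has one negative and two positive roots. For $z>0$ it is negative only between the positive roots, so the minimizer corresponds to the largest root. The substitution $z=\frac L3(1+2\cos\alpha)$ turns the cubic equation into $\cos3\alpha=1-27\nu a^2/(4L^3)$, and the largest root has $\alpha=(\pi-\phi)/3$.
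\end{proof}

\section{ISVTA and the optimal solutions of RTrARMP}

In this section we express one step of ISVTA as a minimization, and then consider large values of $\lambda$. For $s\in\R^m$, $\Diag(s)$ is the $m\times n$ matrix with diagonal $s$. We write $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$. Fix a step size $0<\mu<\|\A\|_2^{-2}$ and let
\[
B_\mu(X)=X+\mu\A^*(b-\A(X)),\qquad Q(H)=\frac1\mu\|H\|_F^2-\|\A(H)\|_2^2 .
\]
Then $Q(H)\ge\delta\|H\|_F^2$, where $\delta=\mu^{-1}-\|\A\|_2^2>0$.

\begin{definition}\label{def}
Let $G_\nu(Z)$ be the set of matrices $U\Diag(s)V^T$ such that $Z=U\Diag(\sigma(Z))V^T$ is a singular value decomposition (SVD) and $s_i\in S_\nu(\sigma_i(Z))$ for all $i$. An \emph{ISVTA sequence} starts from any $X^0$ and satisfies
\[
X^{k+1}\in G_{\lambda\mu}(B_\mu(X^k)),\qquad k=0,1,2,\dots
\]
A matrix $X^*$ is a \emph{stationary point} if $X^*\in G_{\lambda\mu}(B_\mu(X^*))$.
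\end{definition}

By Lemma \ref{scalar}, there is a choice of $s_i$ only when $\lambda\mu a^2>1$ and $\sigma_i(Z)=t^*$. The algorithm of [4] always chooses $0$ there, so its iterates form an ISVTA sequence. When there is no such tie at $B_\mu(X^*)$, stationarity is exactly the fixed point equation (30) of [4].

\begin{lemma}[von Neumann's trace inequality, see {[17]}]\label{vn}
For $X,Y\in\R^{m\times n}$ we have $\langle X,Y\rangle\le\sum_i\sigma_i(X)\sigma_i(Y)$.
\end{lemma}

The next lemma is standard [4,5].

\begin{lemma}\label{step}
Every element of $G_{\lambda\mu}(B_\mu(X))$ minimizes $Y\mapsto C_\lambda(Y)+Q(Y-X)$.
\end{lemma}

\begin{proof}
Let $Z=B_\mu(X)$ and $\nu=\lambda\mu$. Expanding the squares shows that $\mu[C_\lambda(Y)+Q(Y-X)]$ differs from $\|Y-Z\|_F^2+\nu P(Y)$ by a term independent of $Y$. By Lemma \ref{vn},
\[
\|Y-Z\|_F^2+\nu P(Y)\ \ge\ \sum_i f_{\sigma_i(Z)}(\sigma_i(Y))\ \ge\ \sum_i\min f_{\sigma_i(Z)},
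\]
and every element of $G_\nu(Z)$ attains the last value.
\end{proof}

We now turn to the regularization parameter.

\begin{theorem}\label{zero}
Let $c=\sigma_1(\A^*(b))$.
\begin{itemize}
\item[\rm(1)] If $\lambda>\|b\|_2^2$, every optimal solution $X^*$ of RTrARMP satisfies
\[
\sigma_1(X^*)\le\|X^*\|_*\le\frac{\|b\|_2^2}{a(\lambda-\|b\|_2^2)} .
\]
\item[\rm(2)] If $\lambda\ge\|b\|_2^2+2c/a$, then $0$ is the unique optimal solution.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $X\ne0$ and $C_\lambda(X)\le C_\lambda(0)$. Put $s=\|X\|_*$ and $D=\|b\|_2^2-\|\A(X)-b\|_2^2$. Since each $\sigma_i(X)\le s$, we have $D\ge\lambda P(X)\ge\lambda as/(1+as)$, that is,
\begin{equation}\label{one}
\lambda\le D+\frac{D}{as}.
\end{equation}
Inserting $D\le\|b\|_2^2$ gives statement (1). Moreover $D>0$ forces $\A(X)\ne0$, so by Lemma \ref{vn}
\[
D=2\langle\A^*(b),X\rangle-\|\A(X)\|_2^2<2cs .
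\]
Hence \eqref{one} gives $\lambda<\|b\|_2^2+2c/a$, which proves statement (2).
\end{proof}

\begin{remark}\label{const}
Let $\omega=\|\A^*(b)\|_F$, which is written $\|A^Tb\|_2$ in [4]. The constant required by the proof of [4, Theorem 6] is the larger root of the quadratic (41) there, namely
\[
\bar\lambda=\|b\|_2^2+\frac{\omega+\sqrt{\omega^2+2a\|b\|_2^2\,\omega}}{a}.
\]
As $\omega\ge c$, we have $\bar\lambda\ge\|b\|_2^2+2c/a$, so Theorem \ref{zero} contains that result. The printed statement has $\omega$ in place of $\omega^2$ under the root. This is evidently a misprint, since that version is false (Section 5.3).
\end{remark}

\section{Convergence of ISVTA}

In this section we prove the main theorem. The gradient inequality of \L ojasiewicz [10] reads as follows. If $F$ is real analytic near $p_0\in\R^N$, there are $\theta\in(0,1)$ and $\kappa>0$ such that $|F(p)-F(p_0)|^{1-\theta}\le\kappa\|\nabla F(p)\|$ for all $p$ near $p_0$. We use it in its usual form for compact sets.

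\begin{lemma}\label{loj}
Let $F$ be real analytic on a real analytic submanifold $M$ of a Euclidean space, let $K\subset M$ be compact, and let $v\in\R$. There are $\theta\in(0,1)$ and $\kappa,\eta>0$ such that
\[
|F(p)-v|^{1-\theta}\le\kappa\|\nabla F(p)\|\qquad\text{for all $p\in K$ with $|F(p)-v|<\eta$},
\]
where $\nabla F$ is the gradient on $M$.
\end{lemma}

\begin{proof}
Apply the gradient inequality in a chart at each point of $K\cap F^{-1}(v)$, and keep finitely many of the resulting open neighborhoods that cover this set. Take the smallest $\theta$ and the largest $\kappa$. On the rest of $K$, which is compact, $|F-v|\ge\eta$ for some $\eta\in(0,1)$.
\end{proof}

\begin{theorem}\label{main}
Let $\{X^k\}$ be an ISVTA sequence with $0<\mu<\|\A\|_2^{-2}$.
\begin{itemize}
\item[\rm1)] $C_\lambda(X^{k+1})\le C_\lambda(X^k)$, with strict inequality unless $X^{k+1}=X^k$.
\item[\rm2)] $\|X^{k+1}-X^k\|_F\to0$.
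\item[\rm3)] Every limit point of $\{X^k\}$ is a stationary point.
\item[\rm4)] Either $\|X^k\|_F\to\infty$, or $\{X^k\}$ converges to a stationary point.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\Delta_k=\|X^k-X^{k-1}\|_F$.

\smallskip
1) and 2). In Lemma \ref{step}, compare the minimizer $X^{k+1}$ with $Y=X^k$. This gives
\begin{equation}\label{descent}
\delta\Delta_{k+1}^2\le C_\lambda(X^k)-C_\lambda(X^{k+1}).
\end{equation}
Since $C_\lambda\ge0$, it follows that $\sum_k\Delta_k^2<\infty$.

\smallskip
3) Let $X^k\to X^*$ along a subsequence. By 2), $X^{k+1}\to X^*$ along it too. Write
\[
B_\mu(X^k)=U_k\Diag(\sigma^k)V_k^T,\qquad X^{k+1}=U_k\Diag(s^k)V_k^T,\qquad s_i^k\in S_{\lambda\mu}(\sigma_i^k),
\]
and refine the subsequence so that $U_k$, $V_k$, $\sigma^k$ and $s^k$ converge. All three relations pass to the limit, the last because $f_\gamma(s)$ is continuous in $(\gamma,s)$. So $X^*$ is stationary.

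\smallskip
4) If $\|X^k\|_F\not\to\infty$, there is a limit point $X^*$. By 3), it suffices to show that $X^k\to X^*$. By 1) and continuity, $e_k:=C_\lambda(X^k)-C_\lambda(X^*)$ decreases to $0$.

Let $M=O(m)\times O(n)\times\R^m$, where $O(m)$ is the orthogonal group, and define
\[
\Phi:M\to\R^{m\times n},\qquad \Phi(U,V,w)=U\Diag(w_1^2,\dots,w_m^2)V^T .
\]
This map is onto by the SVD, and the set $K=\{p\in M:\|\Phi(p)-X^*\|_F\le1\}$ is compact. The function
\[
F=C_\lambda\circ\Phi=\|\A(\Phi)-b\|_2^2+\lambda\sum_{i=1}^m\frac{aw_i^2}{1+aw_i^2}
\]
is real analytic on $M$.

For $k\ge1$ take any $p_k$ with $\Phi(p_k)=X^k$. By Lemma \ref{step}, $p_k$ minimizes the smooth function $F(p)+Q(\Phi(p)-X^{k-1})$ on $M$. Therefore
\[
\nabla F(p_k)=-\Phi'(p_k)^*\,\nabla Q(X^k-X^{k-1}).
\]
Here $\nabla Q$ is linear, and the derivative $\Phi'$ is bounded on $K$. So Lemma \ref{loj} with $v=C_\lambda(X^*)$ provides $\theta\in(0,1)$, $\Lambda>0$ and $k_0\ge1$ such that
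\begin{equation}\label{key}
e_k^{1-\theta}\le\Lambda\Delta_k\qquad\text{whenever $k\ge k_0$ and $\|X^k-X^*\|_F\le1$.}
\end{equation}

Put $h_k=\Lambda e_k^\theta/(\delta\theta)$. For $k$ as in \eqref{key}, we use \eqref{descent}, the concavity of $t^\theta$, and \eqref{key} in turn to get
\[
\Delta_{k+1}^2\le\frac{e_k-e_{k+1}}{\delta}\le\frac{e_k^{1-\theta}(e_k^\theta-e_{k+1}^\theta)}{\delta\theta}\le\Delta_k(h_k-h_{k+1}).
\]
(If $e_k=0$, all terms vanish.) The inequality of arithmetic and geometric means now gives $2\Delta_{k+1}\le\Delta_k+h_k-h_{k+1}$. By the triangle inequality, the numbers
\[
W_k=\|X^k-X^*\|_F+\Delta_k+h_k
\]
therefore satisfy $W_{k+1}\le W_k$ whenever $k\ge k_0$ and $W_k\le1$. A subsequence of $\{W_k\}$ tends to $0$, because $X^*$ is a limit point and $\Delta_k,h_k\to0$. Hence $\{W_k\}$ is eventually nonincreasing and tends to $0$, so $X^k\to X^*$.
\end{proof}

Parts 1)--3) cover what the argument in [4] establishes, and they do not use Lemma \ref{loj}. The first alternative in 4) can be excluded by a condition on the data.

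\begin{corollary}
If $C_\lambda(X^0)<\lambda\rank(N)$ for every nonzero $N\in\ker\A$, then $\{X^k\}$ converges to a stationary point.
\end{corollary}

\begin{proof}
Otherwise $\|X^k\|_F\to\infty$, and $X^k/\|X^k\|_F\to N\ne0$ along a subsequence. By 1), $\A(X^k)$ is bounded, so $\A(N)=0$. Along the subsequence $\sigma_i(X^k)\to\infty$ for $i\le\rank(N)$. Then 1) gives $C_\lambda(X^0)\ge\lambda\rank(N)$, a contradiction.
\end{proof}

\begin{remark}
A stationary point $X^*$ minimizes $C_\lambda(Y)+Q(Y-X^*)$. Replacing $\mu$ by $\mu'\in(0,\mu)$ adds a positive multiple of $\|Y-X^*\|_F^2$ to this function and makes $X^*$ its only minimizer. By Lemma \ref{step}, $G_{\lambda\mu'}(B_{\mu'}(X^*))=\{X^*\}$. So even at a tie, the limit satisfies the single-valued fixed point equation of [4] for every smaller step size.
\end{remark}

\section{Counterexamples}

In this section we show that none of the three corrections to the statements of [4] can be omitted.

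\subsection{Divergence in matrix completion}

Take $m=n=2$ and
\[
\A(X)=(X_{12},X_{21},X_{22}),\qquad b=(1,1,-1),\qquad a=100,\qquad\lambda=2,\qquad\mu=\tfrac12 .
\]
This pattern of observed entries is a known source of unattained infima in low-rank approximation [18]. Here $\|\A\|_2=1$, $\nu=\lambda\mu=1$ and $t^*=0.995$. For $\gamma\ge10$ and $g=g_1(\gamma)$, the inequality $f_\gamma(g)\le f_\gamma(\gamma)<1$ gives $g>\gamma-1\ge0.9\gamma$. Then $f_\gamma'(g)=0$ gives
\begin{equation}\label{shrink}
0<\gamma-g=\frac{a}{2(1+ag)^2}<\frac1{100\gamma^2}.
\end{equation}

Suppose that, for some $x\ge10$ and $0\le y\le1$,
\[
X^k=\begin{pmatrix}x&y\\y&y^2/x\end{pmatrix}.\qquad\text{Then}\qquad
B_\mu(X^k)=\begin{pmatrix}x&q\\q&-r\end{pmatrix},
\]
with $q=(1+y)/2\in[0.5,1]$ and $r=(1-y^2/x)/2\in[0.45,0.5]$. The second matrix has eigenvalues $\ell\ge x$ and $-u<0$, with eigenvectors $(1,\tau)^T$ and $(-\tau,1)^T$, where
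\[
\tau=\frac q{\ell+r},\qquad \ell=x+q\tau,\qquad u=r+q\tau,\qquad x=\frac{\ell-u\tau^2}{1+\tau^2}.
\]
Thus $0<\tau\le0.1$. It follows that $\ell+r\le x+0.6$, that $\tau\ge1/(3x)$, and that $0.45\le u\le0.6<t^*$. Thresholding removes the singular value $u$ and leaves
\[
X^{k+1}=\frac{g_1(\ell)}{1+\tau^2}\begin{pmatrix}1&\tau\\\tau&\tau^2\end{pmatrix}.
\]
Its off-diagonal entry lies in $[0,\ell\tau]\subset[0,1]$, and by \eqref{shrink}
\[
X^{k+1}_{11}-x=\frac{u\tau^2-(\ell-g_1(\ell))}{1+\tau^2}\ge\frac{0.05-0.01}{1.01\,x^2}>\frac1{30x^2}.
\]
So $X^{k+1}$ has the same form as $X^k$, and $(X_{11}^{k+1})^3\ge x^3+1/10$. Starting from $X^0=\Diag(10,0)$, we obtain $(X_{11}^k)^3\ge1000+k/10$. The sequence has no limit point.

\subsection{A limit at the jump}

Take $m=n=1$, $\A(x)=x$, $b=2$, $a=1$, $\lambda=8$, $\mu=\frac12$ and $x^0=2$. Then $\nu=4$, $t^*=\frac32$, $s_0=1$ and $B_\mu(x)=1+x/2$. If $x^k>1$, then $\gamma=B_\mu(x^k)>t^*$ and $f_\gamma'(1)=3-2\gamma<0$. So $x^{k+1}$, the largest zero of $f'_\gamma$, also exceeds $1$.

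By Corollary 1, the sequence converges to a stationary point $x^*\ge1$. It satisfies $x^*-2+4/(1+x^*)^2=0$, that is, $(x^*-1)^2(x^*+2)=0$. Hence $x^*=1$ and $B_\mu(x^*)=t^*$. The single-valued rule of [4] sends $t^*$ to $0$ and not to $x^*$, so both values must be admitted in Definition \ref{def}.

\subsection{The printed regularization bound}

Take $m=n=1$, $\A(x)=100x$ and $a=b=1$. The constant printed in [4, Theorem 6] is $101+\sqrt{300}<119$. For $\lambda=150$ an optimal solution exists, because $C_\lambda$ is coercive. It is not $0$, because the right derivative of $C_\lambda$ at $0$ is $150-200<0$. So the square restored in Remark \ref{const} is needed.

\section{Conclusions}

Each step of ISVTA minimizes the objective function plus a positive definite quadratic form. Comparing values in this minimization gives descent. Differentiating it in the variables $(U,V,w)$, in which the fraction function penalty is analytic, gives convergence of every sequence that does not tend to infinity. Escape to infinity does occur, even in matrix completion. Finally, the single inequality \eqref{one} bounds the optimal solutions and shows that they vanish for $\lambda\ge\|b\|_2^2+2\sigma_1(\A^*(b))/a$.

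\end{document}
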